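\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\def\sym{{\rm sym}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Complete Irregular Sampling in Reproducing Kernel Hilbert Spaces with Convex Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, in every dimension $d$, the convex bodies $\Omega\subset\R^d$ whose space of band-limited functions has a stable and non-redundant sampling formula, or equivalently, for which $L^2(\Omega)$ has a Riesz basis of exponentials. They are exactly the centrally symmetric polytopes with centrally symmetric facets. The necessity of this condition was proven recently. We prove its sufficiency, which was open for $d\ge4$. As a consequence, a tensor product of kernels with convex spectra has such a sampling formula if and only if each factor has one.
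\end{abstract}

\section{Introduction}

The theorem of Shannon~\cite{Shannon} recovers a band-limited function from its values on a grid, stably and with no sample to spare. Reproducing kernel Hilbert spaces (RKHS)~\cite{Aronszajn} are the natural setting for its extensions to irregular samples~\cite{NashedWalter}, that is, for formulas
\begin{equation}\label{eq:st}
 f=\sum_{j\in\N}f(x_j)L_j
\end{equation}
with a Riesz basis $(L_j)_{j\in\N}$. Iske and Ohlsen~\cite{IO} obtain~\eqref{eq:st} from {\em determining} sequences $X=(x_j)_{j\in\N}$, on a subspace $\cH_{K,X}$ of the RKHS $\cH_K$, and they show that such sequences pass to tensor products. They leave the characterisation and construction of determining samples open.

In this work we ask when~\eqref{eq:st} can hold on {\em all} of $\cH_K$. We answer this for the multivariate versions of Shannon's kernel, whose spectrum is a convex body $\Omega\subset\R^d$. The question then is whether $L^2(\Omega)$ has a Riesz basis of exponentials.

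\medskip
For orthogonal bases, the answer is the theorem of Lev and Matolcsi~\cite{LM}: $\Omega$ must tile by translations. Riesz bases were constructed for finite unions of intervals~\cite{KN}, for bounded sets that multi-tile along a lattice~\cite{GL14,Kol}, and for bounded remainder sets~\cite{GL18}. After work on symmetric polygons~\cite{LR}, Debernardi and Lev~\cite{DL} treated all zonotopes, i.e., polytopes whose faces of {\em every} dimension are centrally symmetric. The first set with no Riesz basis was found in~\cite{KNO}, and balls and triangles were excluded in~\cite{OC,Wan}. Most recently, it was shown in~\cite{Convex} that a convex body with a Riesz basis is a centrally symmetric polytope with centrally symmetric facets.

For $d\le3$ these polytopes are the zonotopes. For $d\ge4$ there are more of them, such as the rectified $600$-cell, whose facets are octahedra and icosahedra. We show that all of them have Riesz bases of exponentials, with no arithmetic assumption and no assumption on the lower-dimensional faces.

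\medskip
Our starting point is the Vandermonde analysis of shifted lattices, as in~\cite{Kol,KN}. Cutting and translating the spectrum was first linked with Riesz bases in~\cite{GL18}. We move the points of a periodic sampling set slightly, and use these displacements to cancel the kernel of the sampling operator against its cokernel, piece by piece. A small part of both is set aside to deal with the final remainder, in analogy with the absorbing method of combinatorics~\cite{RRS}.

\medskip
The paper is organised as follows. Section~\ref{sec:rkhs} states the result, and Section~\ref{sec:poly} collects facts on polytopes and boxes. In Section~\ref{sec:toep} we reduce the sampling problem to the removal of congruent pieces from two sets. These sets are prepared in Section~\ref{sec:reg} and removed in Section~\ref{sec:samp}. Section~\ref{sec:tp} treats tensor products.

\section{Band-Limited Kernels and Determining Sequences}\label{sec:rkhs}

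For a convex body $\Omega\subset\R^d$, let
$$
 K_\Omega(x,y)=\int_\Omega e^{2\pi i\xi\cdot(x-y)}\,d\xi .
$$
The RKHS of $K=K_\Omega$ consists of the functions in $L^2(\R^d)$ whose Fourier transform vanishes outside $\Omega$.

\begin{definition}
A sequence $X=(x_j)_{j\in\N}$ in $\R^d$ is {\em determining}~\cite{IO} if the matrix $(K(x_i,x_j))_{i,j}$ is bounded and bijective on $\ell^2$. It is {\em complete} if the closed span $\cH_{K,X}$ of the functions $K(\cdot,x_j)$ equals $\cH_K$.
\end{definition}

By Plancherel's theorem, $X$ is complete and determining if and only if the exponentials $e^{2\pi ix_j\cdot\xi}$ are a Riesz basis of $L^2(\Omega)$. Equivalently, $f\mapsto(f(x_j))_j$ is an isomorphism of $\cH_K$ onto $\ell^2$. In that case~\eqref{eq:st} holds on $\cH_K$, with the basis $(L_j)$ dual to $(K(\cdot,x_j))$. The existence of $X$ is invariant under invertible affine maps of $\Omega$.

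\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be a convex body. Then $K_\Omega$ has a complete determining sequence if and only if $\Omega$ is a centrally symmetric polytope with centrally symmetric facets.
\end{theorem}

The ``only if'' part is the theorem of~\cite{Convex} quoted above. We prove the ``if'' part. The case $d=1$ is classical. So let $d\ge2$, and let $P=-P$ be a convex polytope with centrally symmetric facets. After a linear map, the unit vectors $e_1,\dots,e_d$ are among its facet normals. Positive diagonal rescalings preserve this property.

\section{Polytopes, Boxes, and Translations}\label{sec:poly}

We identify sets with their indicator functions, and we ignore null sets.

\begin{definition}
A {\em cell} is a convex polytope whose facets are parallel to facets of $P$. A {\em box} is a product of intervals. A {\em chain} is a finite integer combination of cells, and a {\em box chain} is one of boxes. For a chain $r$ we write
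$$
 r^\gamma=r(\cdot-\gamma),\qquad \bar r=r(-\,\cdot),\qquad r^\sym=r+\bar r .
$$
A {\em move} is a chain $r-r^\gamma$. We write $r\equiv r'$ if $r-r'$ is a sum of moves with $\gamma\in\Q^d$.
\end{definition}

Thus $r\equiv r'$ holds exactly if $r$ and $r'$ have the same periodisation with respect to $q^{-1}\Z^d$, for some $q\in\N$. The symmetry of the facets enters our proof only through the next lemma.

\begin{lemma}\label{lem:geo}
We have $P=(\beta+\omega)^\sym$ for a box chain $\beta$ and a sum of moves $\omega$.
\end{lemma}

\begin{proof}
Every facet $F$ satisfies $-F=F-t_F$, where $t_F$ is twice its centre. Consider the equivalence relation on $P$ generated by $x\sim x-t_F$ for $x\in F$. Each step translates the smallest face containing $x$ onto a face. At most one translation maps one given face onto another, and so all classes are finite.

For a class $C$, choose an open cube $U$ centred at $0$, the same for $C$ and $-C$, so small that the cubes $x+U$, $x\in C\cup-C$, are disjoint and meet only facets that contain their centres. Let $U^+=U\cap\{\xi_1>0\}$ and $N_C=C+U^+$. Then $N_C$ and $-N_C$ are disjoint. Both are {\em saturated}, i.e., they contain a point $y\in F$ if and only if they contain $y-t_F$.

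By compactness there are finitely many such sets $N_l$ for which the sets $\pm N_l$ cover $P$, up to a null set. The sets $N_l'=N_l\setminus\bigcup_{i<l}(N_i\cup-N_i)$ are saturated finite unions of boxes, and
$$
 P=\sum_l(P\cap N_l')^\sym .
$$
If $N_l=C+U^+$, translate the part of $P\cap N_l'$ in $x+U$ by $-x$, and sum over $x\in C$. Two points $y\in F$ and $y-t_F$ of $N_l'$ have the same image, and the outer normals of $P$ at them are opposite. So the sum jumps only across hyperplanes parallel to the coordinate hyperplanes. Hence it is a box chain.
\end{proof}

We call two boxes of equal volume an {\em elementary pair} if their side lengths differ in at most two coordinates. By Dehn's theorem~\cite{Dehn}, such pairs cannot be omitted from the next statement.

\begin{lemma}\label{lem:dehn}
For a box chain $\beta$ with integral zero there is $n\in\N$ with the following property. For every $\sigma>0$, the chain $\beta$ is a sum of moves of boxes and of at most $n$ differences $R-R'$ of elementary pairs with diameters at most $\sigma$.
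\end{lemma}

\begin{proof}
Modulo moves of boxes, a box is additive in each side length, and positive rational factors can be transferred between its sides. With $d-1$ elementary pairs of the form $a\times b\times B$, $1\times ab\times B$, any box is turned into one with $d-1$ sides of length one. Since $\beta$ has integral zero, these last boxes cancel.

Write $a=q+\varepsilon$ with $q\in\Q$ and $q,\varepsilon>0$. The contribution of $q$ is a sum of moves, and there remains the pair $\varepsilon\times b\times B$, $1\times\varepsilon b\times B$. Transfer rational factors to make the sides of $B$ small. Then take $\varepsilon$ small, and balance the first two sides of each box by a rational factor.
\end{proof}

We recall Avdonin's theorem~\cite{Avdonin}. Let $(l+\delta_l)_{l\in\Z}$ be separated, with $(\delta_l)$ real and bounded. Suppose that, for some $N$, all averages of $N$ consecutive $\delta_l$ lie in one interval of length less than $1/2$. Then $(l+\delta_l)$ gives a Riesz basis of exponentials on the unit interval.

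\begin{lemma}\label{lem:common}
For an elementary pair $R,R'$, there is one set $\Lambda\subset\R^d$ that gives a Riesz basis of exponentials in both $L^2(R)$ and $L^2(R')$.
\end{lemma}

\begin{proof}
By taking products we may assume $d=2$, $R=a\times b$ and $R'=a'\times b'$, with $\rho=a'/a=b/b'\le1$. By Avdonin's theorem, $B=\{\lceil l/\rho\rceil:l\in\Z\}$ gives a Riesz basis on intervals of length $\rho$. Let
$$
 \Lambda=\{(i/a,\,j/b'):\ i,j\in\Z,\ i+j\in B\}.
$$
The numbers $i/a$ give an orthogonal basis for length $a$. For fixed $i$, the second coordinates form a translate of $B/b'$, which gives a Riesz basis for length $b$, with bounds independent of $i$. This settles $R$. For $R'$, exchange the coordinates.
\end{proof}

\section{From Sampling Operators to Toeplitz Operators}\label{sec:toep}

For $t\in\T^d=\R^d/\Z^d$, let $m(t)=\#\big(P\cap(t+\Z^d)\big)$. In Section~\ref{sec:reg} we rescale $P$ so that
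\begin{equation}\label{eq:k}
 k:=|P|\in\N\qquad\mbox{and}\qquad \max m-\min m\le k .
\end{equation}
We work in the group $G=\Z\times\T^d$. The integer coordinate is called the {\em level}, and the {\em mirror image} of $\tau=(j,t)$ is $\bar\tau=(j,-t)$. The sets
$$
 Y_*=\{(j,t):k\le j<m(t)\},\qquad Z_*=\{(i,t):m(t)\le i<k\}
$$
are mirror symmetric. A {\em symbol} $u$ consists of bounded {\em real} sequences $u_1,\dots,u_k$ on $\Z^d$. It acts on $\varphi=(\varphi_j)_{j\in\Z}\in L^2(G)$ by
$$
 \widehat{(T_u\varphi)_i}(n)=\sum_{\ell=1}^k u_\ell(n)\,\widehat{\varphi_{i+\ell}}(n)\qquad\mbox{ for } n\in\Z^d .
$$

\begin{definition}
A pair $(E,F)$ of closed subspaces of $L^2(G)$ is {\em solvable} if the compression of some $T_u$ to an operator $E\to F$ is invertible. For sets we write $(Y,Z)$ in place of $(L^2(Y),L^2(Z))$.
\end{definition}

\begin{lemma}\label{lem:lin}
If $(Y_*,Z_*)$ is solvable, then $K_P$ has a complete determining sequence.
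\end{lemma}

\begin{proof}
Choose $v\in\R^d$ with rationally independent entries. For $f\in L^2(P)$ and $n\in\Z^d$, let
$$
 f_n(x)=\int_Pf(\xi)e^{-2\pi i(n+xv)\cdot\xi}\,d\xi=\sum_{j\ge0}\widehat{\varphi_j}(n)\,x^j ,
$$
where
$$
 \varphi_j(t)=\frac{(-2\pi i)^j}{j!}\sum_{\xi\in P\cap(t+\Z^d)}f(\xi)(v\cdot\xi)^j .
$$
For fixed $t$, the numbers $v\cdot\xi$ are bounded and separated, uniformly in $t$. By Vandermonde's determinant, the values $\varphi_j(t)$ with $j<m(t)$ identify $L^2(P)$ isomorphically with $L^2(W)\oplus L^2(Y_*)$, where $W=\{0\le j<\min(m,k)\}$. The values $\varphi_j(t)$ with $j\ge m(t)$ are linear functions of these, of norm at most $C^j/j!$.

For a bounded sequence $p=(p_n)_{n\in\Z^d}$ of real monic polynomials of degree $k$, let $S_pf=(f_n\bmod p_n)_n$. Taking coefficients, we regard $S_p$ as an operator
$$
 \begin{pmatrix}A_p&B_p\\ C_p&D_p\end{pmatrix}:\ L^2(W)\oplus L^2(Y_*)\longrightarrow L^2(W)\oplus L^2(Z_*).
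$$
It depends analytically on $p$, and for $p=x^k$ we have $A_p=I$, $B_p=0$, $D_p=0$. For $p$ near $x^k$, therefore, $S_p$ is invertible if and only if $\Sigma(p)=D_p-C_pA_p^{-1}B_p$ is. If $p_n$ does not depend on $n$, then $S_p$ acts for each $t$ separately. In that case $\Sigma(p)=0$, because $Y_*$ and $Z_*$ lie over disjoint subsets of $\T^d$.

Let $u$ be a symbol that solves $(Y_*,Z_*)$, and put $q_n=\sum_\ell\rho^\ell u_\ell(n)x^{k-\ell}$ with $\rho>0$. For $f$ in the summand $L^2(Y_*)$, each $f_n$ is divisible by $x^k$. The coefficient of $x^i$ in $f_n\bmod(x^k-\delta q_n)$ is then
$$
 \delta\sum_{k\le j\le i+k}\rho^{\,j-i}u_{j-i}(n)\,\widehat{\varphi_j}(n)+O(\delta^2).
$$
Consider the derivative of $\Sigma(x^k-\delta q)$ at $\delta=0$, and conjugate it by the weights $\rho^j$ on the levels. The terms with $j\ge m(t)$ become $O(\rho)$, since they express a higher level through lower ones. The contribution of $C_{x^k}$ becomes $O(\rho)$ for the same reason. What remains is the compression of $T_u$. So the derivative is invertible for small $\rho$, which we now fix.

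Choose a polynomial $p_0$ with $k$ distinct real roots, so close to $x^k$ that the derivative of $\Sigma(p_0-\delta q)$ at $\delta=0$ is invertible too. Since $\Sigma(p_0)=0$, the operator $S_{p_0-\delta q}$ is invertible for small $\delta>0$. The roots $x_{n,1},\dots,x_{n,k}$ of $p_0-\delta q_n$ are then real, bounded and uniformly separated. So the remainder of $f_n$ and its values at these roots have uniformly equivalent norms. Hence the points $n+x_{n,i}v$ form a complete determining sequence.
\end{proof}

\begin{lemma}\label{lem:red}
Suppose the compression $E\to F$ of some $T_u$ has closed range. Let $E'$ be its kernel and $F'$ the orthogonal complement of its range in $F$. If $(E',F')$ is solvable, then so is $(E,F)$.
\end{lemma}

\begin{proof}
Let $u'$ solve $(E',F')$, with compression $T'$. For the symbol $u+\delta u'$, the block $E\ominus E'\to F\ominus F'$ has a uniformly bounded inverse for small $\delta$. Its Schur complement is $\delta T'+O(\delta^2)$.
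\end{proof}

In this situation, or after finitely many such steps, we say that $(E,F)$ {\em reduces} to $(E',F')$.

\begin{definition}
A {\em state} is a pair of mirror symmetric sets $Y\subset Y_*$, $Z\subset Z_*$ of equal measure, whose levels are finite unions of cells. Its {\em class} $\kappa$ is the sum of the levels of $Y$ minus the sum of the levels of $Z$, regarded as a chain on $[-\frac12,\frac12]^d$.
\end{definition}

The initial class is $\kappa\equiv P-k[-\frac12,\frac12]^d$. By Lemma~\ref{lem:geo},
\begin{equation}\label{eq:class}
 \kappa\equiv(\beta+\omega)^\sym\quad\mbox{ for a box chain $\beta$ and a sum of moves $\omega$.}
\end{equation}

Our basic reduction is as follows. Let $\tau=(\ell,\gamma)\in G$, and suppose that $B=Y\cap(Z+\tau)$ is not null. Then $1\le\ell\le k$ by~\eqref{eq:k}. The symbol with the single entry $u_\ell(n)=2\cos(2\pi n\cdot\gamma)$ acts as the sum of the translations by $-\tau$ and $-\bar\tau$. Assume that each of $B$ and $B-\tau$ is disjoint from its mirror image. Then the compression is a partial isometry, and the state reduces to the one in which $B$, $B-\tau$ and their mirror images are removed. We call this a {\em bite}. It changes the class by
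$$
 \kappa\longmapsto\kappa-(B-B^{-\gamma})^\sym ,
$$
where the levels of $B$ are summed. So bites preserve~\eqref{eq:class}. {\em Rational} bites, with $\gamma\in\Q^d$, preserve $\kappa$ modulo $\equiv$.

\begin{lemma}\label{lem:zero}
A state with $\kappa\equiv0$ is solvable.
\end{lemma}

\begin{proof}
For some $q$, each coset of $G_q=\Z\times(q^{-1}\Z/\Z)^d$ meets $Y$ and $Z$ in equally many points. For a $q\Z^d$-periodic symbol, the compression acts on each coset by a square matrix. Up to translation, only finitely many configurations occur.

Each determinant is a polynomial in the values of the symbol. It is not the zero polynomial. Indeed, complex periodic symbols give every single translation from $Y$ to $Z$ in $G_q$. Such a translation removes equally many points from both sides, and we may apply the proof of Lemma~\ref{lem:red} repeatedly until no point is left. So some real periodic symbol makes all the determinants nonzero.
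\end{proof}

It remains to reach a state with $\kappa\equiv0$. The difficulty is that a bite acts wherever the translated sets overlap, so that we cannot remove a prescribed piece directly.

\section{Construction of Independent Registers}\label{sec:reg}

\begin{definition}
Subsets $Y_i\subset Y$ and $Z_j\subset Z$ of a state are positive and negative {\em registers} if they and their mirror images are pairwise disjoint, and if
$$
 Y\cap(Z+\tau)=Y_i\cap(Z_j+\tau)
$$
whenever the right hand side is not null.
\end{definition}

Any overlap of two opposite registers thus gives a bite, which affects only these two and their mirror images. Registers remain registers as the state shrinks. From now on we do not mention the mirror images in such operations.

\begin{lemma}\label{lem:comp}
Let $V,W$ be opposite registers. Let $V_1\subset V$ and $W_1\subset W$ be finite unions of cells on finitely many levels, with $|W_1|>|V|$. Then $V_1$ can be removed by finitely many rational bites between $V$ and $W$, each of which makes $V_1$ and $W_1$ overlap.
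\end{lemma}

\begin{proof}
By uniform convergence of Riemann sums, for large $q$ each coset of $G_q$ has more points in $W_1$ than in $V$. Go once through the finitely many relevant elements of $G_q$, and bite whenever the remaining parts of $V_1$ and $W_1$ overlap. Afterwards no coset meets both. In each coset $W$ has lost only as many points as $V$, and so $W_1$ still meets every coset.
\end{proof}

Suppose that, within some ball, one level of a register coincides with a half-space through the centre. Let an opposite register lie on a single level and have diameter less than the radius. Then one bite cuts from it any translate of the half-space whose boundary meets it. A register with disjoint balls of this kind for all outer facet normals of $P$ is called a {\em cutter}. With a cutter, a sufficiently small register on one level can be {\em trimmed} to any cell that it contains.

\begin{lemma}\label{lem:reg}
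For $n\in\N$ there is a diagonal rescaling of $P$ that satisfies~\eqref{eq:k} and has the following property. For any $r_1,\dots,r_n>0$, the pair $(Y_*,Z_*)$ reduces to a state that satisfies~\eqref{eq:class} and has a family of registers such that
\begin{itemize}
\item[(a)] for some $\lambda>0$ and all $i\le n$, each of $Y_i$ and $Z_i$ lies on one level and is a translate of $\lambda r_iP$ by a rational vector;
\item[(b)] $Z$ is the union of the negative registers and their mirror images, and if $Z_j+\tau$ overlaps $Y$, then no other part of $Z+\tau$ does.
\end{itemize}
\end{lemma}

\begin{proof}
{\em Step 1: Rescaling.} Normalise $P$ to have facets in $\xi_1=\pm1$, of area $\alpha$. Then stretch the coordinates by $a_1,\dots,a_d$, where $a_1=J+\theta/2$ with $J\in\N$, and $\theta>0$ is small in terms of $n$. Put $A=\{|t_1|<\theta/2\}$ and $M=\alpha a_2\cdots a_d$.

Before stretching, the area of the section at height $\xi_1$ is $\alpha1_{[-1,1]}$ plus a compactly supported, continuous, piecewise polynomial function. The sum of the latter over the points $(t_1+j)/a_1$, $j\in\Z$, is constant up to $O(1/a_1)$. The number of these points in $[-1,1]$ is $2J+1_A(t)$. Now count lattice points in each section. If first $J$ and then $a_2,\dots,a_d$ are large, we get
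\begin{equation}\label{eq:profile}
 \big|m-|P|-M(1_A-\theta)\big|<\theta M/100 .
\end{equation}
Also $|P|\ge2JM$. We choose the $a_i$ so that $|P|$ is an integer, which gives~\eqref{eq:k}.

We also require that no integer translate of a facet $F$ be coplanar with $-F$. This excludes countably many affine hyperplanes in the variables $1/a_i$. None of them contains an open part of the hypersurface $a_1\cdots a_d={\rm const}$, so the requirement can be met by a small change of the $a_i$. Finally, as $J$ is large, each facet not perpendicular to $e_1$ has width greater than one in the direction $e_1$.

Take an even integer $h$ between $1.01\,\theta M$ and $1.02\,\theta M$. By~\eqref{eq:profile}, $Y_*$ lies over $A$ and $Z_*$ over its complement. The set $Z_*$ is contained in the $h$ levels below $k$, and it fills the upper $h/2$ of them over the complement of $A$. The set $Y_*$ contains at least $0.97/\theta$ consecutive {\em blocks}, each a product of $h$ consecutive levels with $A$.

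\smallskip
{\em Step 2: Separating $Z$.} Choose $w\in(\theta/20,\theta/10)$ such that $N=(1-\theta)/(2\theta+2w)$ is an integer. Divide $\{\theta/2<t_1<1/2\}$ into $2N$ strips, alternately of width $w$ and $\theta$, and starting with $w$.

Let $A+\gamma$ be a strip of width $\theta$. Apply the symbol $2\cos(2\pi n\cdot\gamma)$, at the index $\ell$ that maps an unused block onto the $h$ levels below $k$. A point of the block is coupled to at most two points of $Z$, lying over $A\pm\gamma$, and these are coupled to nothing else. So the range is closed. The points of the block that have a partner are removed. Over the two strips there remain only the antisymmetric combinations, where both partners are present. These are removed by $2\sin(2\pi n\cdot\gamma)$, together with the corresponding points of a second unused block.

The result is a state in which $Z$ is empty over $A\pm\gamma$. The class has changed by the symmetrisation of a move, since $1_{B\cup\bar B}+1_{B\cap\bar B}=1_B+1_{\bar B}$. We do this for all $N$ strips of width $\theta$. As $2N<0.96/\theta$, we can leave $0.01/\theta$ consecutive blocks unused.

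Let $Z_1,\dots,Z_N$ be the parts of $Z$ over the strips of width $w$. They and their mirror images have mutual distance at least $\theta$ in $t_1$. This gives (b).

By Step 1, each facet of $P$ not perpendicular to $e_1$ produces an uncancelled jump of $m$ in every strip. The walls of the strip supply the normals $\pm e_1$. So each $Z_j$ has the balls required of a cutter. Moreover, no nonzero translation of $G$ preserves $Z_j$. Indeed, it would have to fix the levels, the strip, and for $i\ge2$ the only value of $t_i$ at which $Z_j$ has outer normal $e_i$.

\smallskip
{\em Step 3: Separating $Y$.} A bite with an unused $Z_j$ removes all of $Y$ in any $h/2$ consecutive levels over a strip $\{b<t_1<b+w\}$, $0\le b<\theta/2$. Beyond this and its mirror image, it affects only the next $h/2$ levels below. Using $O(n)$ such bites, we clear $9n+2$ consecutive blocks, except that in every third block we spare the part over $\{2w<|t_1|<2w+w'\}$. Here $w'\le w$ is at our disposal. The lower half of each spared part survives.

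What is left with $t_1>0$ gives sets $Y_1,\dots,Y_{3n}$ of arbitrarily small positive measure. Each is separated by $2h$ empty levels from the rest of $Y$, other than its mirror image, from which it has distance $4w$. So the $Y_i$ and $Z_j$ are registers. As $\theta$ is small, $7n$ of the $Z_j$ and $n$ blocks are still unused. Any $n$ of these $Z_j$ can also be given arbitrarily small positive measure: bite against an unused block, leaving only a thin strip outside $A$.

\smallskip
{\em Step 4: Shaping.} Let $W$ be a register that is preserved by no nonzero translation, and let $\varepsilon>0$. We claim that an opposite register $V$ of sufficiently small positive measure, contained in $h$ consecutive levels, can be reduced to a non-null set on one level, of diameter at most $2\varepsilon$.

For $x\in G\setminus\{0\}$ there are $z\in G$ and a small open cube $U_x$ centred at $0$ such that $z+3U_x$ misses $W$ and $z+x+U_x\subset W$. Cover the compact set of all $x$ with level in $[-h,h]$, outside the open $\varepsilon$-ball of level $0$, by finitely many $x+U_x$. Assume $|V|<\frac12\min|U_x|$, and fix an interior point $p$ of $V$. For each of these $x$ in turn, apply Lemma~\ref{lem:comp} to what remains of $V\cap(p+x+U_x)$ and of $z+x+U_x$. The translations used carry $p+U_x$ into $z+3U_x$. So a neighbourhood of $p$ survives, which proves the claim.

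Apply the claim to $Y_1,\dots,Y_{3n}$, each time with an unused $Z_j$ as $W$. With further unused $Z_j$ as cutters, trim $Y_{n+1},\dots,Y_{3n}$ to small copies of $P$. Now make $n$ unused negative registers, say $Z_1,\dots,Z_n$, small in measure. Apply the claim to them, with $n$ of these copies as $W$. The other $n$ copies, and $n$ unused $Z_j$, serve as cutters. For small $\lambda$, we can then trim $Y_i$ and $Z_i$, $i\le n$, as stated in (a).
\end{proof}

\section{Sampling Formulas for Convex Spectra}\label{sec:samp}

We call the registers $Y_i$ and $Z_i$ in (a) {\em twins}. A bite between $Y_i$ and $Z_j$, $i\ne j$, is {\em doubled} if we also remove the corresponding pieces from $Z_i$ and $Y_j$. Twins then remain rational translates of each other. So doubled bites preserve $\kappa$ modulo $\equiv$.

The first lemma of this section changes the class by any expression of small total surface area, however many terms it has.

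\begin{lemma}\label{lem:abs}
There is $n_0$, depending only on $d$ and the number of facets of $P$, with the following property. Given $n_0$ unused pairs of twins with suitable ratios $r_i$, there is $c_0>0$ such that for all small $\sigma>0$ the following holds. Let $\rho$ be a sum of at most $c_0\sigma^{1-d}$ terms. Suppose that each is a move $g-g^\gamma$ of a cell or the difference $R-R'$ of an elementary pair, with all diameters at most $\sigma$. Then the state reduces to one with class $\equiv\kappa-\rho^\sym$, and only the given twins are changed.
\end{lemma}

\begin{proof}
We work with one member of each pair, and we double all bites unless stated otherwise. One register of each sign is much larger than the others. These two serve as cutters for all trimming in Step 1.

\smallskip
{\em Step 1: Arrays.} Let $b=10d\sigma$. An {\em array} is a register on one level that is contained in the cubes of side $b$ centred at a translate of $3b\Z^d$. Its non-null parts in these cubes are its {\em grains}. Order the cubes lexicographically. The {\em first} grain is the largest one in a positive array and the smallest one in a negative array. Twins keep the order of their originals.

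Suppose a translation makes the first grains of two opposite arrays overlap. Any other overlapping pair of cubes would have the same difference of centres, which the ordering excludes. So first grains behave like registers, and Lemma~\ref{lem:comp} applies to them. The same holds among the twins.

To make an array, trim a register to a plate: the intersection of a cube of side $D$ with a slab of thickness $b$ through its centre, parallel to a given facet. Here $D$ is small and independent of $\sigma$. For each $e_i$ that is not normal to the plate, we must remove $O(D/b)$ layers perpendicular to $e_i$. For this, trim an opposite register to a box of the thickness of these layers, whose other sides are a large multiple of $D$. Align it with the layers one after the other. Between two bites, shift it by a large multiple of $b$ in a direction perpendicular to $e_i$ and transversal to the plate, so that each layer meets an unused part of the box.

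In this way we make the following arrays, of each sign.
\begin{itemize}
\item For each outer facet normal of $P$, a {\em cutting array}. At least $c_0\sigma^{1-d}$ of its grains coincide, in a ball of radius $3d\sigma$, with a half-space through the centre that has this outer normal. This is achieved by averaging over the translates of $3b\Z^d$.
\item A {\em cube array}, with at least $c_0\sigma^{1-d}$ grains that are cubes of side $2\sigma$. Here we use a thinner plate, perpendicular to $e_1$, and remove thicker layers.
\item Two {\em waste arrays}, each with larger measure than all cutting and cube arrays together. For these we take $D$ larger by a constant factor.
\end{itemize}
The number of registers used depends only on $d$ and the number of facets.

\smallskip
{\em Step 2: Discarding a grain.} The first grain $V$ of a cutting or cube array can be removed by rational bites, which we do not double. Compare it with the first grain $W$ of an opposite waste array. If $|V|<|W|$, remove $V$ by Lemma~\ref{lem:comp}. If $|V|>|W|$, remove $W$ and repeat. If $|V|=|W|$, first make one rational bite between $V$ and the second waste array. The twin grain is discarded in the same way, with the twin waste arrays. Thus we can pass on to the next useful grain, keeping the class modulo $\equiv$ and keeping the cutting and cube arrays identical to their twins.

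\smallskip
{\em Step 3: The terms of $\rho$.} For a term $g-g^\gamma$, trim the first positive cube to a rational translate of $g$. This uses at most one grain of each negative cutting array. The first negative cube contains a rational translate of $g^\gamma$. Remove these two translates by one bite, which is {\em not} doubled. The class changes by $-(g-g^\gamma)^\sym$. Then discard all grains involved, and their twins.

For a term $R-R'$, trim the first positive and negative cubes to rational translates of $R$ and $R'$, which we denote by the same letters. Take $\Lambda$ from Lemma~\ref{lem:common}. Let $\psi\in C_c^\infty(\R^d)$ be one near $R'-R$, with support in a small neighbourhood of this set. The periodisation of the distribution $\psi(t)\sum_{x\in\Lambda}e^{2\pi ix\cdot t}$ has the bounded Fourier coefficients
$$
 a(n)=\sum_{x\in\Lambda}\widehat\psi(n-x).
$$
Convolution with it, compressed to $L^2(R)\to L^2(R')$, is $\varphi\mapsto\sum_{x\in\Lambda}\widehat\varphi(x)e^{2\pi ix\cdot t}$. This operator is invertible. The sequence $\overline{a(n)}$ acts in the same way on the mirror images. Apply Lemma~\ref{lem:red} with the real symbol $2\,{\rm Re}\,a$, placed at the difference of the two levels. It removes exactly $R$, $R'$ and their mirror images. We do not double this step, so the class changes by $-(R-R')^\sym$. Then we discard as before.
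\end{proof}

The moves in~\eqref{eq:class} have too much surface area for Lemma~\ref{lem:abs}. To reduce it, we shift the facets of the state to rational heights. We need this in two settings.
\begin{itemize}
\item[(A)] The {\em active} directions are the facet directions of $P$ other than the coordinate hyperplanes, and $\cN$ is the group of all box chains. All moves are {\em admissible}. The {\em cost} of $r-r^\gamma$ is the area of the jumps of $r$ across active hyperplanes, counted with multiplicity.
\item[(B)] The active directions are the coordinate hyperplanes, and $\cN$ is generated by the boxes with rational vertices. The admissible moves are $r-r^{ae_i}$, for box chains $r$. Their cost is the area of the jumps of $r$ across hyperplanes perpendicular to $e_i$, counted with multiplicity.
\end{itemize}
In either setting, $\simeq$ denotes $\equiv$ modulo $\cN$.

\begin{lemma}\label{lem:plane}
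Consider a state obtained from that of Lemma~\ref{lem:reg}. Suppose $\kappa\simeq\omega^\sym$ for a sum $\omega$ of admissible moves, and let $\varepsilon>0$. Then the state reduces to one with class $\simeq\rho^\sym$, where $\rho$ is a sum of admissible moves of total cost less than $\varepsilon$. This consumes one unused pair of twins for each active direction and one larger pair. The other unused twins are not changed.
\end{lemma}

\begin{proof}
Let $\mu$ be formed like $\kappa$, but without the unused twins and their mirror images. Then $\mu\equiv\kappa$. So $\mu-\omega^\sym$ is the sum of an element of $\cN$ and finitely many moves with rational vectors. We may assume that $\omega$ consists of moves of single cells, which are boxes in setting (B).

Fix $\eta>0$. By Dirichlet's approximation theorem there are arbitrarily small $s$, with $1/s\in\N$, such that those rational vectors lie in $s\Z^d$ and all vectors of $\omega$ lie within $\eta s$ of $s\Z^d$. We call a quantity {\em small} if it is $O(\eta+s)$, with a constant independent of $\eta$ and $s$.

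\smallskip
{\em Step 1: Heights of facets.} For each active direction $H$, fix a transversal coordinate vector $e_H$, and call this coordinate the height. The grid $s\Z^{d-1}$ in the other coordinates divides $\R^d$ into {\em columns}. Let $C_H(a)$ be the cell in a fixed column that is bounded below by a rational height, and above by the $H$-plane with height $a$ at the centre of the column. Modulo $\simeq$, it depends only on $a\in\R/\Q$, and not on the column. Moreover $\overline{C_H(a)}\simeq-C_H(-a)$.

We use formal linear combinations $\chi$ of symbols $[a]_H$, $a\in\R/\Q$, with $\overline{[a]_H}=-[-a]_H$ and $\chi^\sym=\chi+\bar\chi$. If the coefficients are integers, let $C(\chi)$ be the corresponding combination of the cells $C_H(a)$. Let $\|\chi\|$ be $s^{d-1}$ times the sum of the absolute values of the coefficients with $a\ne0$.

For a cell $g$, define $\nu(g)$ as follows. Each active facet, of direction $H$, contributes $\pm\vartheta[a]_H$ for each column that it meets. Here $\vartheta$ is the fraction of the cross-section that it covers, $a$ is the height of its plane at the centre, and the sign is $+$ if $g$ lies below it. This depends only on the jumps of $g$, so $\nu$ extends additively to chains. It commutes with mirror images and is invariant under $s\Z^d$, and $\|\nu\|$ vanishes on $\cN$. Hence
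\begin{equation}\label{eq:nu}
 \|\nu(\mu)-\nu(\omega)^\sym\|=0 .
\end{equation}

{\em Step 2: The moves.} We claim that there are an integer combination $\chi$ and a sum $\rho_1$ of admissible moves of small cost such that
\begin{equation}\label{eq:chi}
 \omega\simeq C(\chi)+\rho_1\qquad\mbox{and}\qquad\|\nu(\omega)-\chi\|\mbox{ is small.}
\end{equation}
It suffices to treat one move $g-g^\gamma$.

In setting (B), $g$ is a box and $\gamma=ae_i$. Use the columns in the direction $e_i$. Each column whose whole cross-section meets $g$ contributes exactly four cells $\pm C_H(\cdot)$. The rest of $g$ gives a move of cost $O(s)$. The facets parallel to $e_i$ contribute nothing to $\nu(g-g^\gamma)$.

In setting (A), we may assume $|\gamma|\le\eta s$. Whenever an active facet of $g$ covers the whole cross-section of a column, subtract from $g$ the corresponding signed cell $\pm c$ of the form $C_H(a)$ in that column. There are $O(s^{1-d})$ such cells. The rest has active area $O(s)$, and so it contributes only small amounts to~\eqref{eq:chi}.

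For one such $c$, write $\gamma=a'e_H+\sum_i\gamma_i$. Here $\gamma_i$ is parallel to $H$, of length $O(\eta s)$, and changes only the height and the $i$-th coordinate. The shift by $a'e_H$ contributes $C_H(a)-C_H(a+a')$. Modulo boxes, the subsequent shift by $\gamma_i$ moves a slice of thickness $O(\eta s)$ from one side of the cell to the other. This costs $O(\eta s^{d-1})$. Also $\|\nu(c^\gamma)-[a+a']_H\|=O(\eta s^{d-1})$. Summing over $c$ gives~\eqref{eq:chi}.

\smallskip
{\em Step 3: Shifting the facets.} For each active $H$, trim a pair of twins by doubled bites, with the larger pair as cutters. Each twin becomes a {\em tool}: a rational translate of the part of a column between two $H$-planes at height distance $s$.

Consider the levels of the sets that make up $\mu$. A {\em patch} is a full cross-section of a column on an active facet of such a level, subject to two conditions. The level coincides with a half-space within distance $C_1s$ of the patch, and the patch has distance at least $C_1s$ from $\{t_1=0\}$. Here $C_1$ is a large constant. Patches come in mirror pairs. Choose one from each pair, lying in a register if it belongs to $Z$, and let $\pi$ be the sum of their symbols $\pm[a]_H$. The patches cover all active facets except for area $O(s)$, and except for facets in $\{t_1=0\}$, which have height zero. So $\|\nu(\mu)-\pi^\sym\|$ is small.

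For each chosen patch, place the tool of the opposite sign in its column, and let it enter the set through the patch to a tiny depth. Choose the depth so that the new facet has rational height at the centre. By Lemma~\ref{lem:reg}(b) and the definition of a patch, this is a bite. It removes congruent thin prisms from the set and from one end of the tool. The tool only becomes shorter, and so it can be used again. We keep the sum of all depths below $s/2$.

Modulo $\simeq$, the class changes by $C(\chi_1)^\sym$. Here $\chi_1+\pi$ consists of multiples of the $[0]_H$, and of $O(1)$ terms from the ends of the tools. With $\chi_2=\chi+\chi_1$, the new class is
$$
 \simeq\big(C(\chi_2)+\rho_1\big)^\sym ,
$$
and $\|\chi_2^\sym\|$ is small by~\eqref{eq:nu} and~\eqref{eq:chi}.

\smallskip
{\em Step 4: The remainder.} Since $([a]_H+[-a]_H)^\sym=0$ and $[0]_H^\sym=0$, we have $\chi_2^\sym=\chi_3^\sym$, where $\chi_3$ is a sum of at most $s^{1-d}\|\chi_2^\sym\|$ terms $\pm([a]_H-[0]_H)$. It suffices to write $C(\chi_3)$, modulo $\simeq$, as a sum of equally many admissible moves of cost $O(s^{d-1})$. In setting (A), each $C_H(a)-C_H(0)$ is already such a move.

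In setting (B), fix $H$. Call $\sum n_aa\in\R/\Q$ the {\em moment} of $\sum n_a[a]_H$. The moment of $\chi$ is zero, since a move preserves the length of each column. The moment of $\chi_1$ is zero, since each bite removes congruent prisms of opposite sign. Symmetrisation doubles the moment, and $\R/\Q$ has no torsion. So $\chi_3$ has moment zero. By telescoping along the partial moments, $\chi_3$ is a sum of equally many terms
$$
 \pm\big([x+a]_H-[x]_H-[a]_H+[0]_H\big).
$$
Each of these corresponds to a box of height $a$ in one column, moved by $xe_H$. Its cost is $2s^{d-1}$.

Now take $\eta$ and $s$ so small that the total cost is below $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:kill}
Under the assumptions of Lemma~\ref{lem:plane}, and with $n_0$ further unused pairs of twins as in Lemma~\ref{lem:abs}, the state reduces to one with $\kappa\simeq0$.
\end{corollary}

\begin{proof}
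The further twins fix the constant $c_0$. Apply Lemma~\ref{lem:plane} with $\varepsilon$ small in terms of $c_0$ and $d$. For each move $r-r^\gamma$ in $\rho$, fix a representation of $r$ by cells. Cut $r$ along a grid of cubes of rational side $\sigma/d$.

Only $O(\sigma^{2-d})$ cubes meet two different facet planes of these cells, and each of them contributes boundedly many cells. In any other cube, $r$ is a constant plus a multiple of a half-space. If its jump is not counted in the cost, then the move of this part is $\simeq0$. Indeed, in setting (A) the part is a box chain. In setting (B) it consists of boxes whose side in the direction of $\gamma$ is rational, and the periodisation of such a box is not changed by the shift.

Hence $\rho$ is $\simeq$ a sum of at most $C_d\,\varepsilon\sigma^{1-d}+O(\sigma^{2-d})$ moves of cells of diameter at most $\sigma$, where $C_d$ depends only on $d$. For small $\sigma$, Lemma~\ref{lem:abs} applies.
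\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:reg} with enough twins for two uses of Corollary~\ref{cor:kill} and one further use of Lemma~\ref{lem:abs}. Their number depends only on $d$ and the number of facets, so it can be fixed before rescaling. The ratios $r_i$ are chosen afterwards.

By~\eqref{eq:class} and Corollary~\ref{cor:kill} in setting (A), we reach a state whose class is $\equiv$ a box chain. For some $q$, the periodisation of $\kappa$ with respect to $q^{-1}\Z^d$ is then a mirror symmetric box chain on the centred period cube. Splitting it along $\xi_1=0$ gives $\kappa\equiv\beta^\sym$, for a box chain $\beta$ with integral zero.

By Lemma~\ref{lem:dehn}, with $\sigma$ small, and by Lemma~\ref{lem:abs}, we can remove the elementary pairs from $\beta$. Now $\kappa\equiv\omega^\sym$ for a sum $\omega$ of moves of boxes, which we split into moves along the axes. By Corollary~\ref{cor:kill} in setting (B), we reach a state whose class is $\equiv$ a combination of boxes with rational vertices. Its integral is zero, and so $\kappa\equiv0$.

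This state is solvable by Lemma~\ref{lem:zero}. Hence $(Y_*,Z_*)$ is solvable by Lemma~\ref{lem:red}, and Lemma~\ref{lem:lin} gives a complete determining sequence.
\end{proof}

If the translates of a convex polytope by a discrete multiset cover almost every point of $\R^d$ equally often, then the polytope and its facets are centrally symmetric~\cite{GRS}. So, for convex polytopes, the lattice assumption in~\cite{GL14,Kol} can be dropped.

\begin{corollary}
Every convex polytope that multi-tiles $\R^d$ by translations has a Riesz basis of exponentials. \qed
\end{corollary}

\section{Sampling Formulas for Tensor Product RKHS}\label{sec:tp}

By~\cite{IO}, determining sequences for two kernels combine to one for their tensor product. For convex spectra and complete sequences, we can now also prove a converse.

\begin{theorem}\label{thm:tp}
Let $\Omega_1\subset\R^{d_1}$ and $\Omega_2\subset\R^{d_2}$ be convex bodies. The tensor product of $K_{\Omega_1}$ and $K_{\Omega_2}$ has a complete determining sequence if and only if both factors have one. In that case there is one of the form $X\times Y$, and every $f$ in the tensor product RKHS satisfies
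$$
 f(x,y)=\sum_{i,j\in\N}f(x_i,y_j)\,L_{1,i}(x)\,L_{2,j}(y).
$$
\end{theorem}

\begin{proof}
The tensor product kernel is $K_{\Omega_1\times\Omega_2}$. The body $\Omega_1\times\Omega_2$ is a centrally symmetric polytope if and only if both factors are. Its facets are then $F_1\times\Omega_2$ and $\Omega_1\times F_2$, for facets $F_i$ of $\Omega_i$. These are centrally symmetric if and only if the $F_i$ are. So the equivalence follows from Theorem~\ref{thm:main}. The formula holds because tensor products of dual Riesz bases are dual Riesz bases~\cite{IO}.
\end{proof}

In particular, a cylinder over a convex body has a Riesz basis of exponentials if and only if its base has one. For bases of dimension at most three, this is due to~\cite{Convex}.

\section{Conclusion and Future Work}

Together with the necessary condition from~\cite{Convex}, our construction settles which convex spectra allow a stable and non-redundant sampling formula on the whole RKHS. For tensor products of such kernels, this formula exists on some irregular set only if it exists on a product set. Our sampling points are small displacements of finitely many shifted lattices, and the proof gives no useful bounds on the Riesz constants. It would be valuable to obtain such bounds, and to treat non-convex spectra in all dimensions.

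\end{document}
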